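# How Many Partitions Can Be Incomparable? Measuring the Dominance Order with Attributions of Monotonic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dominance order on the partitions of $n$ is the order defined by strong pairwise monotonicity. Its longest chains are well understood, but the order of growth of its largest antichain has remained open. We regard an antichain as the set of minimal positive inputs of a pairwise monotonic model, and we estimate the average attributions of that model in two ways. This shows that the largest antichain has $(\kappa+o(1))\,p(n)\,n^{-5/4}$ elements, where $p(n)$ is the number of partitions and $\kappa\approx1.198$ is given by an explicit integral. The same method gives a Gaussian law for the largest union of many antichains.

## 1 Introduction

Many models must respond more strongly to one feature than to another. A model is *strongly monotonic* with respect to $x_\beta$ over $x_\gamma$ if a transfer from $x_\gamma$ to $x_\beta$ never lowers its output. Chen [4] studied how explanations reflect such constraints. His central observation is that an attribution which averages the increments of a model can inherit the model's monotonicity on average.

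In this paper, we relate such constraints to a problem in extremal combinatorics. Take the features to be the parts $\lambda_1\ge\lambda_2\ge\cdots$ of a partition of $n$, with earlier parts more important. Strong pairwise monotonicity is then monotonicity in the *dominance order*, also called majorization. This order compares income distributions by inequality, nilpotent orbits by closure, and permutation modules of the symmetric group by containment.

We ask the following question. **How many partitions of $n$ can be pairwise incomparable in the dominance order?** We denote this number, the width, by $w(n)$.

Brylawski [3] described the lattice structure of the order, and Greene and Kleitman [8] determined its longest chains, whose length has order $n^{3/2}$. Pittel [13] proved that two random partitions are incomparable with probability tending to one. The width was considered by Early [5]; see also [11]. To our knowledge, the bounds on record are those given by the height and the size of the lattice,
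$$\Omega\big(p(n)\,n^{-3/2}\big)\le w(n)\le p(n).$$
The lattice is not graded in general, so it has no middle rank to serve as a candidate.

Our contributions are as follows.

1. We determine the width asymptotically (Theorem 3.8):
$$w(n)=(\kappa+o(1))\frac{p(n)}{n^{5/4}},\qquad \kappa=\frac{\pi^2}{2\cdot6^{5/4}\sqrt I},\qquad I=\int_0^{\log2}\frac{(u\log2-u^2/2)^2}{4\sinh^2(u/2)}\,du .$$
2. We obtain asymptotically largest antichains from the level sets of an explicit statistic (Theorem 3.1).
3. We find the asymptotic size of the largest union of $r$ antichains when $r$ has order $n^{5/4}$ (Theorem 3.9).

From [4] we take the language of pairwise monotonic models, and our weighted sums of increments resemble the attributions studied there. Several other ingredients are classical. Bounding an antichain by counting chains goes back to Lubell [9]. The relation between width, variance and flows is due to Alekseev and Engel in the case of product orders [1, 6]. Our attribution weights are the usual $\mathfrak{sl}_2$ weights on a chain [14]. Moving boxes row by row and column by column is the device of [8]. We use Fristedt's conditioning method [7], and Gaussian fluctuations of random diagrams were established by Pittel [12]. The main new step is to refine increments into almost longest chains that cover almost all partitions evenly.

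Section 2 introduces coordinates and typical partitions. Section 3 proves the results. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Dominance and pairwise monotonicity

Let $\mathcal P_n$ be the set of partitions of $n$, drawn as diagrams with row 1 on top. The conjugate of $\lambda$ is $\lambda'$.

**Definition 2.1 (Dominance).** For partitions of the same size, $\lambda\preceq\nu$ if $\lambda_1+\dots+\lambda_k\le\nu_1+\dots+\nu_k$ for all $k$. A *monotonic model* is an order-preserving function $f:\mathcal P_n\to\mathbb R$.

The order is generated by moving one box to a higher row, and conjugation reverses it [3]. We use the following consequence of the definition and of this symmetry.

**Remark 2.2.** Suppose that $\lambda$ and $\nu$ arise from a common partition by adding the same positive number of boxes. Then $\lambda\prec\nu$ if every box added in $\nu$ lies in a higher row than every box added in $\lambda$. The same holds if every box added in $\nu$ lies in a column to the right of every box added in $\lambda$.

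### 2.2 Durfee coordinates

Let $D=\max\{k:\lambda_k\ge k\}$ be the side of the Durfee square. For $1\le k\le D$, let $X_k$ count the columns of height $k$ to the right of the square, and let $Y_k$ count the rows of length $k$ below it. Partitions with Durfee size $D$ correspond bijectively to pairs $(X,Y)\in\mathbb Z_{\ge0}^{D}\times\mathbb Z_{\ge0}^{D}$, and
$$|\lambda|=D^2+\sum_k k(X_k+Y_k),\qquad \lambda_i=D+\sum_{k\ge i}X_k,\qquad \lambda_i'=D+\sum_{k\ge i}Y_k\quad(i\le D).\tag{1}$$

Fixing $D$ and all the sums $m_k=X_k+Y_k$ fixes the size. We call the resulting set a *cell*. In the coordinates $X$, it is the hyperrectangle $\prod_k\{0,\dots,m_k\}$.

For $0\le j,j'\le D$, let $\mu[j,j']$ be $\mu$ with one box added to each of its first $j$ rows and to each of its first $j'$ columns. This raises $X_j$ and $Y_{j'}$ by one, where the index $0$ means no change.

### 2.3 Typical partitions

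Throughout, $n$ is large. Put
$$s=\frac{\sqrt{6n}}{\pi},\qquad q=e^{-1/s},\qquad d=s\log2,\qquad K=\lfloor d-s^{2/3}\rfloor,\qquad K'=\lceil d+s^{2/3}\rceil,$$
$$\psi_k=\sum_{i=1}^k(K'+1-i),\qquad v_k=\frac{q^k}{(1-q^k)^2}=\frac1{4\sinh^2(k/2s)},\qquad \sigma^2=2Is^5 .$$
Uniformly for $1\le k\le K'$, we have $\psi_k=(1+o(1))\,k(d-k/2)$, $\psi_k\le ks$, and $\psi_k^2v_k\le s^4$. A Riemann sum gives
$$2\sum_{k\le D}\psi_k^2v_k=(1+o(1))\sigma^2\qquad\text{uniformly for }K\le D\le K'.\tag{2}$$

Let $\mathbb P$ be the probability measure on all partitions that is proportional to $q^{|\lambda|}$. Let $\mathbb P_D$ be $\mathbb P$ conditioned on the Durfee size. By (1), under $\mathbb P_D$ all the $X_k$ and $Y_k$ are independent. Both $X_k$ and $Y_k$ are geometric with ratio $q^k$ and variance $v_k$.

Fristedt [7] proved that $\mathbb P(|\lambda|=n)\sim(96n^3)^{-1/4}$. Call a set *negligible* if its $\mathbb P$-probability is $O(n^{-C})$ for every $C$. Since $\mathbb P$ is constant on $\mathcal P_n$, such a set contains $O(n^{-C}p(n))$ partitions of $n$, for every $C$.

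We also use McDiarmid's inequality [10]. If $F$ is a function of $N$ independent variables, and changing one variable changes $F$ by at most $b$, then
$$\Pr(|F-\mathbb EF|\ge y)\le2\exp\big(-2y^2/(Nb^2)\big).\tag{3}$$

Define
$$V=\sum_{k\le D}\psi_k^2\,\frac{m_k(m_k+2)}3,\qquad V^*=\sum_{k\le D}\psi_k^2\,(2X_kY_k+X_k+Y_k).$$

**Lemma 2.3.** *Outside a negligible set, the following hold:*

- (a) $K\le D\le K'$;
- (b) $km_k\le s^{1.1}$ *for all* $k\le D$;
- (c) $|V-2\sum_{k\le D}\psi_k^2v_k|\le s^{4.8}$;
- (d) *the bound (c) with $V^*$ in place of $V$.*

*Proof.* Under $\mathbb P$, the multiplicities $N_j$ of the parts $j$ are independent and geometric with ratio $q^j$. For $k\in\{K,K'\}$, the variable $\lambda_k'=\sum_{j\ge k}N_j$ has mean $-s\log(1-e^{-k/s})+O(1)$. The main term decreases in $k$ and equals $d$ at $k=d$.

For $j\ge K$ we have $q^j\le0.6$, so $\log\mathbb Ee^{\theta(N_j-\mathbb EN_j)}=O(\theta^2q^j)$ for $|\theta|\le0.1$. Since $\sum_jq^j=O(s)$, Chernoff's bound shows that $\lambda_k'$ deviates from its mean by $s^{2/3}/2$ with probability $\exp(-\Omega(s^{1/3}))$. Outside these events, $\lambda'_K\ge K$ and $\lambda'_{K'}<K'$, which gives (a).

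Now fix $D\in[K,K']$. Each of $kX_k$ and $kY_k$ exceeds $s^{1.1}/2$ with probability at most $\exp(-s^{0.1}/2)$. This gives (b).

Given $m_k$, the variable $X_k$ is uniform on $\{0,\dots,m_k\}$, so $X_k-Y_k$ has conditional mean $0$ and conditional variance $m_k(m_k+2)/3$. Also $\mathbb E_D[X_k(Y_k+1)]=v_k$. Hence the $k$th terms of $V$ and $V^*$ both have mean $2\psi_k^2v_k$.

Replace the $k$th term by zero when $km_k>s^{1.1}$. By Cauchy–Schwarz, this changes its mean by less than any power of $s$. The truncated terms are independent and are $O(s^{4.2})$. By (3), their sum deviates from its mean by $s^{4.8}/2$ with probability $\exp(-\Omega(s^{0.2}))$. This proves (c) and (d). ∎

Let $\mathcal P_n^\circ$ be the set of partitions of $n$ that satisfy (a). For any partition satisfying (a), define
$$Z=\sum_{k\le D}\psi_k(X_k-Y_k)=\sum_{i\le D}(K'+1-i)(\lambda_i-\lambda_i').\tag{4}$$
The two expressions agree by (1). Write $G$ for a standard normal variable and $\varphi$ for its density.

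**Lemma 2.4.** *For uniform $\lambda\in\mathcal P_n^\circ$, the variable $Z/\sigma$ converges in distribution to $G$. Moreover,*
$$\sum_{\lambda\in\mathcal P_n^\circ}\max(Z(\lambda),0)=(1+o(1))\frac{\sigma\,p(n)}{\sqrt{2\pi}}.$$

*Proof.* Conditions (a)–(c) depend only on the cell. On a cell satisfying them, $Z$ is a sum of independent centered variables bounded by $\psi_km_k\le s^{2.1}=o(\sigma)$. Its variance is $V=(1+o(1))\sigma^2$. The Berry–Esseen theorem gives convergence to $G$, uniformly over these cells. The second moment of $Z/\sigma$ is bounded, so the mean of its positive part converges as well. The remaining cells are negligible, and $|Z|\le sn$ on them. ∎

## 3 Attributions and Antichains

### 3.1 A large antichain

The differences $\lambda_i-\lambda_i'$ are Atkin's successive ranks [2]. We sum them twice and set
$$S(\lambda)=\sum_{k=1}^{K'}\sum_{i=1}^k(\lambda_i-\lambda_i').$$

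**Theorem 3.1.** *Every level set of $S$ in $\mathcal P_n^\circ$ is an antichain. The largest has at least $(1-o(1))\,p(n)/(\sqrt{2\pi}\,\sigma)$ elements.*

*Proof.* Suppose $\lambda\preceq\nu$. Each partial row sum of $\lambda$ is at most that of $\nu$, and each partial column sum is at least that of $\nu$. If $S(\lambda)=S(\nu)$, the first $K'$ rows therefore agree, and so do the first $K'$ columns. These contain every box, because both Durfee sizes are at most $K'$. Thus $\lambda=\nu$.

For $i>D$, both $\lambda_i$ and $\lambda_i'$ lie in $[0,D]$. By (4),
$$|S-Z|\le(K'-K)^2K'=O(s^{7/3})=o(\sigma).\tag{5}$$
Fix $\varepsilon>0$. By Lemma 2.4, there are $(\Pr(|G|\le\varepsilon)+o(1))\,p(n)$ elements of $\mathcal P_n^\circ$ with $|S|\le\varepsilon\sigma$. They occupy at most $2\varepsilon\sigma+1$ levels. Take the largest of these levels, and then let $\varepsilon\to0$. ∎

### 3.2 Average attributions

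Within a cell, raising the feature $X_k$ by one turns a row of length $k$ into a column of height $k$. We attribute to this feature a weighted total of the resulting increments.

**Definition 3.2 (Attribution).** For $k\le D$, let
$$A_{D,k}(f)=\sum_\mu\big(X_k(\mu)+1\big)\big(Y_k(\mu)+1\big)\Big(f(\mu[k,0])-f(\mu[0,k])\Big),$$
where $\mu$ runs over the partitions of $n-k$ with Durfee size $D$.

If $f$ is monotonic, every increment is nonnegative by Remark 2.2. This is the analogue of average individual monotonicity in [4]. We first bound the attributions from above. We then use pairwise monotonicity to bound them from below.

**Lemma 3.3.** *For every $f:\mathcal P_n\to[0,1]$,*
$$\sum_{D=K}^{K'}\sum_{k\le D}\psi_kA_{D,k}(f)=\sum_{\lambda\in\mathcal P_n^\circ}f(\lambda)Z(\lambda)\le(1+o(1))\frac{\sigma\,p(n)}{\sqrt{2\pi}}.$$

*Proof.* If $\lambda$ has Durfee size $D$, the coefficient of $f(\lambda)$ in $A_{D,k}(f)$ is
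$$X_k(Y_k+1)-(X_k+1)Y_k=X_k-Y_k,$$
evaluated at $\lambda$. Apply (4) and Lemma 2.4. ∎

### 3.3 Pairwise transfers inside a block

From $\mu[0,k]$ to $\mu[k,0]$, the statistic $Z$ rises by $2\psi_k$. We want a chain of almost that length between them. A single travelling box does not achieve this, since it cannot stop in a row that is as long as the row above. We therefore move boxes in packets, and use a small part of each packet to make the row lengths distinct.

Fix an integer $R\ge4$, independent of $n$, and put
$$\Delta=R^6,\qquad h=R^9,\qquad L=R^{10},\qquad T=R^{17}.$$
Consider consecutive rows of lengths $a_0\ge\dots\ge a_L$, with gaps $x_i=a_i-a_{i+1}$.

**Definition 3.4.** The gap vector $x$ is *good* if $a_i-a_j\ge j-i-\Delta$ for all $0\le i<j\le L$. A *placement* is a vector $e\in\mathbb Z_{\ge0}^L$ with sum $T$ such that $a_0\ge a_1+e_1\ge\dots\ge a_L+e_L$.

Both notions depend only on $x$.

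**Lemma 3.5.**

- (i) *For each good $x$ there is a set $E(x)$ of at least $(1-3/R)TL$ placements whose resulting partitions form a chain.*
- (ii) *If the $x_i$ are independent geometric variables with ratios at least $1/2$, then $x$ is good with probability at least $1-8/R^2$.*

*Proof.* (i) For $1\le i\le L$, let
$$c_i=\max_{i\le j\le L}(a_j+j-i),\qquad b_i=\min(a_0,c_i).$$
The sequence $c$ is strictly decreasing. Since $x$ is good,
$$a_i\le c_i\le a_i+\Delta\qquad\text{and}\qquad c_i\le a_0-i+\Delta.$$
In particular, $b_i=c_i$ for $i\ge\Delta$. Lengthening the rows from $a$ to $b$ uses at most $\Delta L=T/R$ boxes. Let $T'\ge(1-1/R)T$ be the number left.

We use two storage zones. The *top zone* consists of rows $1,\dots,h$, which may be lengthened up to $a_0$. Its capacity is at least $\sum_{i\le h}(i-\Delta)\ge h^2/2-h\Delta\ge T$. The *bottom zone* consists of rows $L-h+1,\dots,L$, which may be lengthened up to $b_{L-h}$. Its capacity is at least $1+\dots+h\ge T$. Each zone is filled row by row from its top, so every partial filling is a valid shape.

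For $0\le u<T'$ and $h<i\le L-h$, define the state $(u,i)$ by adding to $b$:

- the first $u$ boxes of the top zone;
- the first $T'-1-u$ boxes of the bottom zone;
- one box in row $i$.

This is a placement, since $b_i<b_{i-1}$. Passing from $(u,i)$ to $(u,i-1)$ moves one box up. Passing from $(u,h+1)$ to $(u+1,L-h)$ moves one box up into the top zone and another up out of the bottom zone. The states therefore form a strictly increasing chain with $T'(L-2h)\ge(1-3/R)TL$ elements.

(ii) Couple $x_i\ge\xi_i$, where the $\xi_i$ are independent and geometric with ratio $1/2$. These have mean $1$ and variance $2$. If all partial sums of the $\xi_i-1$ are at most $\Delta/2$ in absolute value, then $x$ is good. By Kolmogorov's inequality, this fails with probability at most $8L/\Delta^2=8/R^2$. ∎

We set $E(x)=\varnothing$ when $x$ is not good.

### 3.4 Pairwise transfers across the diagram

Fix $D\in[K,K']$. A *block* is a set $B=\{\ell,\dots,\ell+L\}\subseteq[1,K]$ with $\ell$ divisible by $L+1$.

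Used as a *row block*, $B$ refers to rows $\ell,\dots,\ell+L$, whose gaps are $X_\ell,\dots,X_{\ell+L-1}$. Adding a placement $e$ changes $X_{\ell+i}$ by $e_i-e_{i+1}$ for $0\le i\le L$, where $e_0=e_{L+1}=0$. It changes neither $D$ nor any other coordinate. *Column blocks* are defined by conjugation, with $Y$ in place of $X$.

Let $\mu$ be a partition of any size with Durfee size $D$, and let $k\le K$. For each *round* $t=1,\dots,\lfloor k/T\rfloor$, put
$$\nu_t=\mu[(t-1)T,\;k-tT].$$
The blocks *available* in round $t$ are the row blocks contained in $(tT,K]$ and the column blocks contained in $(k-(t-1)T,K]$. On an available block, $\nu_t$ and $\mu$ have the same gap vector $x$.

Let $C(\mu,k)$ consist of all partitions obtained by choosing a round $t$, an available block, and a placement $e\in E(x)$, and adding $e$ to $\nu_t$ in that block.

**Lemma 3.6.** *Different choices give different partitions. The set $C(\mu,k)$ is a chain lying strictly between $\mu[0,k]$ and $\mu[k,0]$.*

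*Proof.* Let $\rho_t=\mu[tT,k-tT]$. Consider, in this order:

1. the partition $\rho_{t-1}$;
2. the placements in the available column blocks, with blocks taken from left to right;
3. the placements in the available row blocks, with blocks taken from bottom to top;
4. the partition $\rho_t$.

Each is $\nu_t$ with $T$ boxes added. For $\rho_{t-1}$, these lie in columns at most $k-(t-1)T$, to the left of all available column blocks. For $\rho_t$, they lie in rows at most $tT$, above all available row blocks. The boxes added in items 1 and 2 lie below row $D$, and those added in items 3 and 4 do not.

Remark 2.2 therefore orders the endpoints and the different blocks strictly as listed. Within one block we have a chain by Lemma 3.5, using conjugation for column blocks. Thus round $t$ gives a chain strictly between $\rho_{t-1}$ and $\rho_t$. Finally, $\rho_0=\mu[0,k]$ and $\rho_t\preceq\mu[k,0]$. ∎

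We now show that these chains cover almost all partitions evenly. For $k\ge s/R$, the ratio $q^k$ is at most $e^{-1/R}$. Since $q^k\,\mathbb E_D[(X_k+1)(Y_k+1)]=v_k$, there is a constant $M=M(R)$ such that
$$g_k=\min\{(X_k+1)(Y_k+1),M\}\quad\text{satisfies}\quad q^k\,\mathbb E_Dg_k\ge(1-1/R)v_k\qquad(s/R\le k\le K).\tag{6}$$
For a partition $\lambda$ of any size with Durfee size $D$, define its *load*
$$H(\lambda)=\sum_{s/R\le k\le K}\psi_k\sum_{\mu:\ \lambda\in C(\mu,k)}g_k(\mu).$$

**Lemma 3.7.** *There is an absolute constant $C_0$ such that, for each fixed $R$, we have $H\ge(1-C_0/R)\sigma^2$ outside a negligible set.*

*Proof.* We work under $\mathbb P_D$. All estimates are uniform in $D\in[K,K']$.

*The mean.* If $\lambda\in C(\mu,k)$, then $\mathbb P_D(\lambda)=q^k\mathbb P_D(\mu)$. Hence
$$\mathbb E_DH=\sum_{s/R\le k\le K}\psi_k\,q^k\,\mathbb E_D\big[g_k(\mu)\,|C(\mu,k)|\big].$$
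In each round, the two available intervals have total length $2K-k-T$. So at least $(2K-k-T)/(L+1)-6$ available blocks avoid the index $k$. The gaps of such a block are independent of $g_k$, and their ratios are at least $q^K\ge1/2$. By Lemmas 3.5 and 3.6,
$$\frac{\mathbb E_D[g_k\,|C(\mu,k)|]}{\mathbb E_Dg_k}\ge\Big\lfloor\frac kT\Big\rfloor\Big(\frac{2K-k-T}{L+1}-6\Big)\Big(1-\frac8{R^2}\Big)\Big(1-\frac3R\Big)TL .$$
The right side is $(1-O(1/R)-o(1))\,k(2K-k)$, and $k(2K-k)=(2+o(1))\psi_k$. The indices $k<s/R$ contribute at most $2s^5/R$ to the sum in (2). With (6), this gives
$$\mathbb E_DH\ge(1-O(1/R)-o(1))\,\sigma^2,$$
where the constant in $O(1/R)$ is absolute.

*Concentration.* Write $H$ as a sum over $k$, the round $t$, an available row or column block $B$, and a vector $e\in\mathbb Z_{\ge0}^L$ with sum $T$. There are $O_R(1)$ such vectors.

For fixed $(k,t,B,e)$, the map $\mu\mapsto\lambda$ translates $(X,Y)$ by a fixed vector supported on the indices $B\cup\{(t-1)T,\,k-tT\}$. Subtract this vector from the coordinates of $\lambda$ to obtain $\mu$. The corresponding term of $H(\lambda)$ is $\psi_kg_k(\mu)$ if $\mu$ has nonnegative coordinates and $e\in E(x)$ for its gap vector $x$ on $B$. Otherwise the term is zero. Each term thus lies in $[0,Ms^2]$ and depends only on coordinates indexed by
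$$B\cup\{k,\ (t-1)T,\ k-tT\}.$$

Each of $k,t,B$ takes $O(s)$ values. Requiring a given index to belong to this set leaves $O(1)$ values for one of them once the other two are chosen. So each coordinate affects $O_R(s^2)$ terms, and changing it changes $H$ by $O_R(s^4)$. There are $2D\le2s$ independent coordinates. By (3),
$$\mathbb P_D\big(H\le\mathbb E_DH-s^{4.6}\big)\le2\exp\big(-\Omega_R(s^{0.2})\big).$$
Since $s^{4.6}=o(\sigma^2)$, the lemma follows. ∎

### 3.5 The width

**Theorem 3.8.** *The largest antichain in the dominance order on $\mathcal P_n$ has size*
$$w(n)=(1+o(1))\frac{p(n)}{\sqrt{2\pi}\,\sigma}=(\kappa+o(1))\frac{p(n)}{n^{5/4}}.$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound, let $\mathcal A$ be an antichain. Define a monotonic model by setting $f(\lambda)=1$ if $\lambda$ dominates an element of $\mathcal A$, and $f(\lambda)=0$ otherwise.

Let $|\mu|=n-k$. The chain $C(\mu,k)$ contains at most one element of $\mathcal A$. If it contains one, then $f(\mu[k,0])=1$. In that case also $f(\mu[0,k])=0$, because $\mu[0,k]$ lies strictly below an element of the antichain. Hence in all cases
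$$f(\mu[k,0])-f(\mu[0,k])\ge|\mathcal A\cap C(\mu,k)|.\tag{7}$$
Multiply by $\psi_kg_k(\mu)$ and sum over $D$, $k$ and $\mu$. All increments are nonnegative, so Lemma 3.3 gives
$$\sum_{\lambda\in\mathcal A\cap\mathcal P_n^\circ}H(\lambda)\le\sum_{D=K}^{K'}\sum_{k\le D}\psi_kA_{D,k}(f)\le(1+o(1))\frac{\sigma\,p(n)}{\sqrt{2\pi}}.$$
For $R>C_0$, Lemmas 2.3 and 3.7 now yield
$$|\mathcal A|\le\frac{1+o(1)}{1-C_0/R}\cdot\frac{p(n)}{\sqrt{2\pi}\,\sigma}+O_R\big(n^{-2}p(n)\big).$$
Let $n\to\infty$ and then $R\to\infty$. Substituting $\sigma^2=2I(\sqrt{6n}/\pi)^5$ gives the value of $\kappa$. ∎

### 3.6 Unions of antichains

**Theorem 3.9.** *Fix $\tau>0$ and let $r=(\tau+o(1))\sigma$. The largest union of $r$ antichains in $\mathcal P_n$ has size*
$$\big(\Pr(|G|\le\tau/2)+o(1)\big)\,p(n).$$

*Proof.* For the lower bound, take the $r$ levels of $S$ nearest to zero, and apply Lemma 2.4 and (5).

For the upper bound, let $\mathcal F$ be a union of $r$ antichains. We may assume $\mathcal F\subseteq\mathcal P_n^\circ$. Let $f(\lambda)$ be the largest size of a chain in $\{\nu\in\mathcal F:\nu\preceq\lambda\}$. Then $f$ is monotonic, $0\le f\le r$, and (7) holds with $\mathcal F$ in place of $\mathcal A$.

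Put $z=Z/\sigma$ and
$$\gamma(z)=\min\{1,\varphi(\tau/2)/\varphi(z)\}.$$
The function $\gamma$ is Lipschitz and bounded away from zero. Off the points $\pm\tau/2$, it has bounded second derivative and satisfies $z\gamma(z)-\gamma'(z)=z\,\mathbf 1_{|z|>\tau/2}$.

Insert the factor $\gamma(z(\mu))$ into Definition 3.2. For $\lambda\in C(\mu,k)$, formula (4) gives $|Z(\lambda)-Z(\mu)|\le kK'\le s^2=o(\sigma)$. Summing (7) as before, we obtain
$$(1-o(1))\sum_{\lambda\in\mathcal F}\gamma(z(\lambda))H(\lambda)\le\sum_{\lambda\in\mathcal P_n^\circ}f(\lambda)\Gamma(\lambda),\tag{8}$$
where
$$\Gamma=\sum_{k\le D}\psi_k\Big[X_k(Y_k+1)\,\gamma\Big(z-\frac{\psi_k}\sigma\Big)-(X_k+1)Y_k\,\gamma\Big(z+\frac{\psi_k}\sigma\Big)\Big].$$

Outside a negligible set, $V^*=(1+o(1))\sigma^2$ by Lemma 2.3. There, provided $|z|$ is not within $s^2/\sigma$ of $\tau/2$, Taylor's formula gives
$$\Gamma=\sigma z\gamma(z)-(\gamma'(z)+o(1))\frac{V^*}\sigma=\sigma\big(z\,\mathbf 1_{|z|>\tau/2}+o(1)\big).$$
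The proviso excludes $o(p(n))$ partitions, and on them $\Gamma=O(\sigma)$ by the Lipschitz bound. On the negligible set, $\Gamma$ is polynomially bounded in $n$. By Lemma 2.4 and the identity $\int_{\tau/2}^\infty z\varphi(z)\,dz=\varphi(\tau/2)$, the right side of (8) is at most $r\sigma(\varphi(\tau/2)+o(1))\,p(n)$.

Applying Lemma 3.7, and letting $n\to\infty$ and then $R\to\infty$, gives
$$\sum_{\lambda\in\mathcal F}\gamma(z(\lambda))\le\big(\tau\varphi(\tau/2)+o(1)\big)\,p(n).$$
Lemma 2.4 also gives
$$\sum_{\lambda\in\mathcal P_n^\circ}\big(1-\gamma(z(\lambda))\big)=\big(\Pr(|G|\le\tau/2)-\tau\varphi(\tau/2)+o(1)\big)\,p(n).$$
Since $\gamma\le1$, the sum of the two left sides is at least $|\mathcal F|$. ∎

## 4 Examples

### 4.1 A cell and its attributions

Take $n=7$, $D=2$ and $m=(1,1)$. The points $X=(0,0),(1,0),(0,1),(1,1)$ are the partitions
$$(2,2,2,1)\prec(3,2,2)\prec(3,3,1)\prec(4,3).$$
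On this cell, every monotonic model is individually monotonic in $X_1$ and $X_2$, and strongly monotonic with respect to $X_2$ over $X_1$.

The model generated by the antichain $\{(4,1,1,1),(3,3,1)\}$ takes the values $0,0,1,1$ at these points. The cell contributes $0$ to $A_{2,1}$ and $2$ to $A_{2,2}$. These are the sums of $f\cdot(X_k-Y_k)$ over the cell, as in Lemma 3.3.

### 4.2 The constant

The integrand of $I$ equals
$$(\log2-u/2)^2\Big(1-\frac{u^2}{12}+\frac{u^4}{240}-\cdots\Big).$$
Integrating term by term gives $I\approx0.19426-0.00178+0.00002\approx0.1925$, so $\kappa\approx1.198$. By the Hardy–Ramanujan formula,
$$w(n)\sim\frac{\kappa}{4\sqrt3}\,n^{-9/4}e^{\pi\sqrt{2n/3}},\qquad \frac{\kappa}{4\sqrt3}\approx0.173.$$
The lower bound obtained from the height of the lattice is therefore too small by a factor of order $n^{1/4}$.

## 5 Conclusion

We determined the asymptotic width of the dominance order, including the leading constant, and extended the result to unions of antichains. The weighted attributions of a bounded model are limited by a Gaussian moment. Pairwise monotonicity forces every typical minimal positive input to contribute a definite amount to them. The resulting upper bound matches a level set of a simple statistic.

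Three questions remain. (1) Our result is asymptotic, and we have determined neither the exact width nor a second-order term. (2) It would be useful to describe all antichains of nearly maximum size. (3) There are at least $2^{w(n)}$ monotonic models $\mathcal P_n\to\{0,1\}$, and we do not know whether their number is $2^{(1+o(1))w(n)}$.

## References

[1] V. B. Alekseev. On the number of $k$-valued monotone functions. *Problemy Kibernetiki* 28 (1974).

[2] A. O. L. Atkin. A note on ranks and conjugacy of partitions. *Quart. J. Math.* 17 (1966).

[3] T. Brylawski. The lattice of integer partitions. *Discrete Math.* 6 (1973).

[4] D. Chen. Can I trust the explanations? Investigating explainable machine learning methods for monotonic models. arXiv:2309.13246 (2023).

[5] E. Early. Chain lengths in the dominance lattice. *Discrete Math.* 313 (2013).

[6] K. Engel. *Sperner Theory*. Cambridge University Press, 1997.

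[7] B. Fristedt. The structure of random partitions of large integers. *Trans. Amer. Math. Soc.* 337 (1993).

[8] C. Greene and D. J. Kleitman. Longest chains in the lattice of integer partitions ordered by majorization. *European J. Combin.* 7 (1986).

[9] D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory* 1 (1966).

[10] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

[11] The On-Line Encyclopedia of Integer Sequences, entry A076269.

[12] B. Pittel. On a likely shape of the random Ferrers diagram. *Adv. Appl. Math.* 18 (1997).

[13] B. Pittel. Confirming two conjectures about the integer partitions. *J. Combin. Theory Ser. A* 88 (1999).

[14] R. A. Proctor. Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. *SIAM J. Algebraic Discrete Methods* 3 (1982).
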